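# The Majority Threshold in the Contest Game with Proportional Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the *contest game* with *proportional allocation*, also known as the discrete Tullock contest. Each of $n$ *players* picks an *effort* from a finite, arbitrarily spaced *menu*, bears an increasing convex *cost*, and receives a share of a unit prize proportional to her effort. The *mesh* $h$ is the largest gap between consecutive efforts on a menu. The *lead* $\mu$ is the effort of the top player minus the total effort of all others, at the equilibrium of the continuous relaxation. In the *basic* game, all players have the same menu of $Q$ efforts and cost is the product of *skill* and effort. We show that the lead governs how many players must randomize:

- If $\mu\le -1000h$, there is a pure Nash equilibrium. If $\mu\ge 1000h$, there is a rational Nash equilibrium in which at most **two** players randomize. In both cases we compute one exactly in polynomial time.
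- In between, there is **no** bound. For every $m$, there is a game with linear costs, player-specific menus and $\mu\approx h/8$ in which at least $m$ players randomize in every Nash equilibrium.
- Deciding whether a basic game has a pure Nash equilibrium is $\mathcal{NP}$-complete, even when $\mu\ge1000h$. This proves a conjecture of Mavronicolas and Spirakis. The problem is fixed-parameter tractable in $Q$.

## 1 Introduction

In a *contest*, players spend costly effort to obtain part of a prize. The standard way to divide the prize is in proportion to effort [13]. When effort is continuous and costs are convex, there is a unique pure Nash equilibrium, and it is easy to compute [4, 12].

Effort is often discrete. A reviewer chooses among a few grades of quality, and a miner buys whole machines. Birmpas *et al.* [3] and Mavronicolas and Spirakis [10] modelled the crowdsourcing of reviews in this way and asked when a pure Nash equilibrium exists. It was shown in [10] that there may be none, and it was conjectured that existence is $\mathcal{NP}$-complete to decide.

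We prove the conjecture. We also show that, on fine menus, existence can fail only if one player contributes about half of the total effort or more. If she contributes clearly more, then letting her and one rival randomize restores an exact equilibrium, and this equilibrium can be found efficiently.

### 1.1 The Contest Game with Proportional Allocation

There are $n\ge2$ players. Player $i$ has a *menu* $F_i$, a finite set of non-negative rational *efforts*, at least one of them positive. Her *cost* $C_i:F_i\to\mathbb Q$ is increasing and convex: its slopes between consecutive efforts are positive and non-decreasing. Menus and costs are listed in the input. When the efforts are $x_1,\dots,x_n$, with total $S$, her *utility* is
$$\mathsf U_i=\frac{x_i}{S}-C_i(x_i),$$
where $0/0=0$, as in [10]. In a *Nash equilibrium*, players draw their efforts independently and nobody can increase her expected utility. A player *randomizes* if she uses more than one effort. The equilibrium is *pure* if nobody randomizes.

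The game is *basic* if all players have the same menu $f_1<\dots<f_Q$ and $C_i(f)=s_if$. As in [3, 10], $s_i>0$ is called the *skill*, although a smaller $s_i$ makes a stronger player.

In the *relaxation*, player $i$ may choose any effort in $[\min F_i,\max F_i]$, and her cost is interpolated linearly. The relaxation has a unique pure Nash equilibrium $x^*$, with total $S^*>0$ (Lemma 3). We shall compare two numbers:

- The *mesh* $h>0$ is the largest difference between consecutive efforts on a menu. (We disregard games in which all menus are singletons.)
- The *lead* is $\mu=2\max_i x_i^*-S^*$. It is positive exactly when one player outspends all the others together.

### 1.2 Results

*When does a pure Nash equilibrium exist? How hard is it to tell? If there is none, how much randomization is needed?* We present three main results.

- **Away from the threshold.** If $|\mu|\ge1000h$, we compute in polynomial time an exact rational Nash equilibrium with at most two randomizing players. It is pure if $\mu<0$ (Theorem 5). The gaps may all be different and may differ by exponential factors. The constant, which we have not optimized, does not depend on $n$.

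- **Pure equilibria of basic games.** Let $s_1$ be the smallest skill, and consider menus that run from $0$ to at least $1/s_1$. If
$$\sum_{i\ge2}\max\{2s_1-s_i,0\}>s_1,$$
then every sufficiently fine menu has a pure Nash equilibrium. If the reverse strict inequality holds, there are arbitrarily fine menus with none (Theorem 10). Existence is $\mathcal{NP}$-complete to decide, even for games covered by Theorem 5 (Theorem 11). It is decidable in time $Q^{O(Q)}$ times a polynomial (Proposition 12).

- **At the threshold.** With linear costs, player-specific menus and $h/9\le\mu\le h/7$, any prescribed number of players can be forced to randomize (Theorem 13). So the constant in Theorem 5 cannot be replaced by an arbitrarily small one, even if any fixed number of players may randomize.

### 1.3 Related Work and Comparison

The closest work is by Bichler, Ghosh and Sahitaj [1]. For arbitrary costs, they give an approximation scheme and prove $\mathcal{PPAD}$-completeness at inverse-polynomial error. For convex costs, they reach inverse-polynomial error in quasipolynomial time. When, in addition, every menu is a full integer range, they compute an exact equilibrium with two randomizing players in polynomial time. They also give an unevenly spaced three-player game in which all three players must randomize, with irrational probabilities.

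Theorem 5 obtains their exact conclusion for arbitrary spacing, outside a window of width $O(h)$ around $\mu=0$. Their algorithm needs no condition on $\mu$ and handles ranges given in binary, but it relies on all gaps being equal. With unequal gaps, reaching a prescribed total is a subset-sum problem, which our algorithm has to avoid. Theorem 13 raises their three randomizing players to an unbounded number.

Bilò *et al.* [2] showed that, in basic games, a player mixes over at most two consecutive efforts. This was extended to convex costs in [1], and we recall it as Lemma 1. Klunover and Morgan [8] proved that two identical players have a pure equilibrium on any finite menu.

We borrow several ideas. Share functions come from [4, 12]. The opposite reactions of a favorite and an underdog were observed by Dixit [5]. Novshek [11] and Kukushkin [9] obtain pure equilibria from decreasing best responses by sweeping over the total, and the case $\mu<0$ of Theorem 5 is a local form of their argument. He *et al.* [6] prove $\mathcal{NP}$-completeness for continuous contests with increasing returns, using players who have two admissible efforts at the same total. Our reduction uses such players too, but with linear costs and one common menu.

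## 2 Steps and Shares

A *step* $e$ of a player is a pair $f_e<f_e'$ of consecutive efforts on her menu. Its *length* is $d_e=f_e'-f_e$, and $c_e$ is the slope of her cost on it. Its *gain* is
$$g_e(T)=\frac{T-f_e}{T(T+d_e)}-c_e,$$
read as $1/(T+d_e)-c_e$ when $f_e=0$. If the others spend $y$ in total, taking the step changes her utility by $d_e\,g_e(y+f_e)$. For $y>0$, this change has the sign of
$$\frac1{c_e}-\Big(y+f_e+f_e'+\frac{f_ef_e'}{y}\Big).\tag{1}$$

**Lemma 1 (Best Responses [1, 2]).** *Let $Y\ge0$ be the random total of the other players, and let $G_e=\mathbb E\,g_e(Y+f_e)$. If $G_k\ge0$, then $G_e>0$ for every earlier step $e$. Hence an effort is a best response if and only if $G\ge0$ on the step ending there and $G\le0$ on the step starting there, where these steps exist. The other best responses are the lotteries on the two ends of a step with $G_e=0$.*

*Proof.* If $k$ is not the first step and $G_k\ge0$, then $Y>0$ with positive probability. For $y>0$, the quantity $y/((y+f_e)(y+f_e'))$ strictly decreases along the menu, while $c_e$ does not decrease. For $y=0$, the payment term of every step after the first is zero. ∎

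**Lemma 2 (Order).** *If $e$ precedes $k$ on a menu and $T>d_k$, then $g_e(T)>g_k(T-d_k)$.*

*Proof.* The two sides are $\frac1T\big(1-\frac{f_e'}{T+d_e}\big)-c_e$ and $\frac1T\big(1-\frac{f_k}{T-d_k}\big)-c_k$. Now use $0<f_e'\le f_k$ and $c_e\le c_k$. ∎

**Lemma 3 (Relaxation; cf. [4, 12]).** *The relaxation has a unique pure Nash equilibrium. Its total is positive, and it is computable exactly in polynomial time.*

*Proof.* A zero total is not an equilibrium. At a total $S>0$, the first-order condition of player $i$ has the unique solution
$$r_i(S)=\min F_i+\sum_e\min\{d_e,\,(S-c_eS^2-f_e)^+\},$$
where the sum is over her steps. By concavity, equilibria correspond to solutions of $\sum_i r_i(S)/S=1$.

The share $r_i(S)/S$ is continuous and is, piecewise, of the form $f/S$ or $1-c_eS$. So it strictly decreases while it is positive. Its limit is at least $1$ as $S\to0$ and is $0$ as $S\to\infty$. Thus there is exactly one solution. This solution and all breakpoints are roots of rational polynomials of degree at most two, so it is found by sorting the breakpoints. ∎

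Rescaling all efforts while keeping their costs does not change the game. So we may assume $S^*=1$ in the analysis; algorithms work in the original units. The first-order conditions then give, for every step $e$ of player $i$,
$$f_e'>x_i^*\ \Rightarrow\ c_e\ge1-x_i^*,\qquad f_e<x_i^*\ \Rightarrow\ c_e\le1-x_i^*.\tag{2}$$

**Lemma 4 (Shares).** *Let $S^*=1$ and let $e$ be a step of player $i$.*

1. *If $S-d_e\ge1$ and $g_e(S-d_e)\ge0$, then $f_e'\le x_i^*S$.*
2. *If $S>0$, $S+d_e\le1$ and $g_e(S)\le0$, then $f_e\ge x_i^*S$.*
3. *Let $|S-1|\le6h$ and $h\le1/36$. If $f_e>x_i^*+7h$, then $g_e(S)<0$. If $f_e'<x_i^*-7h$, then $g_e(S-d_e)>0$.*

*The conclusions of 1 and 2 are strict if $0<x_i^*<1$ and $|S-1|>h$.*

*Proof.* Part 1 is clear if $f_e'\le x_i^*$. Otherwise, (2) gives $S-f_e'\ge(1-x_i^*)S(S-d_e)\ge(1-x_i^*)S$.

Part 2 is clear if $f_e\ge x_i^*$. Otherwise, $S-f_e\le(1-x_i^*)S(S+d_e)\le(1-x_i^*)S$. The same inequalities give the strict versions.

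For Part 3, write $S=1+t$. Then
$$S-(1-x_i^*)S^2=x_i^*+(2x_i^*-1)t-(1-x_i^*)t^2,$$
which is within $7h$ of $x_i^*$. In the first case, $S-f_e<(1-x_i^*)S^2\le c_eS(S+d_e)$. In the second, $S-f_e'>(1-x_i^*)S^2\ge c_eS(S-d_e)$. ∎

## 3 Away from the Threshold

We show:

**Theorem 5.** *Every contest game with increasing convex costs and $|\mu|\ge1000h$ has a Nash equilibrium with rational probabilities in which at most two players randomize. If $\mu\le-1000h$, it has a pure one. Such an equilibrium is computable in polynomial time.*

*Proof.* Take $S^*=1$, so that $h\le1/1000$. If $\mu>0$, call the top player the *leader* and the others *followers*. If $\mu<0$, all players are followers, and we add a dummy leader whose only effort is $0$. Index the leader by $0$ and put $y^*=1-x_0^*$.

We shall treat each step of a follower as a separate agent, which is *on* or *off*. Each agent has a window of totals at which both states are acceptable to it. We descend through nested windows until either the efforts add up, or one agent can absorb the discrepancy by randomizing.

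**Truncation.** Call a step of player $i$ *near* if it meets $[x_i^*-7h,x_i^*+7h]$. Until the end of the proof, restrict each menu with at least two efforts to the ends of its near steps. The restricted menu lies within $8h$ of $x_i^*$, and its range contains $x_i^*$.

**Lemma 6 (Slopes).** *For every near step $e$ there is $\lambda_e>0$ such that $\lambda_e\le|g_e'(T)|\le\sqrt2\,\lambda_e$ whenever $|T-1|\le25h$. The derivative is positive for the leader and negative for followers.*

*Proof.* We have
$$g_e'(T)=\frac{2f_e-T+f_ed_e/T}{T(T+d_e)^2}.$$
The numerator is within $43h$ of $2x_i^*-1$. This number is at least $1000h$ for a real leader and at most $-1000h$ for a follower. The denominator lies between $0.975^3$ and $1.026^3$. So $|g_e'|$ varies by a factor of at most $\frac{1.043}{0.957}\big(\frac{1.026}{0.975}\big)^3<1.3$. ∎

Below, the followers' total is always within $12h$ of $y^*$. So near steps are evaluated only in the range covered by Lemma 6.

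Let $E$ be the set of near steps of followers. For $A\subseteq E$, let $w(A)$ be the sum of the followers' lowest restricted efforts plus $\sum_{e\in A}d_e$.

For $x$ in the range of the leader's restricted menu, let $X_x$ be the lottery with mean $x$ on the ends of a step containing $x$. If $x$ is on the menu, $X_x=x$. Say that $x$ *answers* a random variable $Y$ if, for every near step $e$ of the leader,
$$x>f_e\Rightarrow\mathbb E\,g_e(Y+f_e)\ge0,\qquad x<f_e'\Rightarrow\mathbb E\,g_e(Y+f_e)\le0.$$

A *solution* consists of a number $x$ and a random set $A\subseteq E$ of steps that are on, independent of $X_x$, such that:

- The state of at most one step in $E$ is random.
- $x$ answers $w(A)$.
- For $e\in E$, the number $\mathbb E\,g_e\big(X_x+w(A\setminus\{e\})\big)$ is non-negative if $e$ is on with positive probability, and non-positive if $e$ is off with positive probability.

**The staircase.** For a near step $e$ of the leader, $y\mapsto g_e(y+f_e)$ is increasing on $[y^*-12h,y^*+12h]$. Let $\theta_e$ be its zero there. Put $\theta_e=-\infty$ if it is positive throughout and $\theta_e=+\infty$ if it is negative throughout. The function is negative for $y\le0$, so Lemma 1 shows that $\theta_e$ is non-decreasing along the menu.

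For a constant $y$ in this range, $x$ answers $y$ exactly when $x>f_e\Rightarrow y\ge\theta_e$ and $x<f_e'\Rightarrow y\le\theta_e$ for all such $e$. These conditions define a monotone staircase in the plane. It meets each line $x+y=\tau$ in one point $(x(\tau),y(\tau))$, and both coordinates are continuous and non-decreasing in $\tau$.

Choose $L\in[1-3h,1-2h]$ and $U\in[1+2h,1+3h]$, rational in the original units. For $\tau\in[L,U]$ we have $|y(\tau)-y^*|\le11h$. Put $S_\tau=X_{x(\tau)}+y(\tau)$.

At a random total $S$, the *off-gain* of $e\in E$ is $\mathbb E\,g_e(S)$ and its *on-gain* is $\mathbb E\,g_e(S-d_e)$. The on-gain is the larger of the two. At $S_\tau$, both are continuous and strictly decreasing in $\tau$. Let $a_e$ and $b_e$ be their respective zeros in $[L,U]$, with the value $+\infty$ for a function positive throughout and $-\infty$ for one negative throughout. Thus $a_e\le b_e$, and

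> $e$ may be off at $\tau$ if $\tau\ge a_e$, and $e$ may be on at $\tau$ if $\tau\le b_e$.

**Lemma 7 (Endpoints).** *We have $w(\{e:a_e>L\})\ge y(L)$ and $w(\{e:b_e\ge U\})\le y(U)$.*

*Proof.* Let $S\ge1+h$ be the smallest value of $S_U$. If $b_e\ge U$, then $g_e(S-d_e)\ge0$. By Lemma 4(1), follower $i$ contributes at most $x_i^*S$ to $w(\{e:b_e\ge U\})$, so this sum is at most $y^*S$.

The leader's effort $S-y(U)$ is either her lowest restricted effort, or it ends a step with $g_e(S-d_e)\ge0$. In both cases it is at most $x_0^*S$. Hence $y(U)\ge y^*S$, which gives the second inequality.

Now let $S\le1-h$ be the largest value of $S_L$. By Lemma 4(2), every near step of follower $i$ with $f_e<x_i^*S$ has $g_e(S)>0$, and hence $a_e>L$. So $w(\{e:a_e>L\})\ge y^*S$. The same lemma shows that the leader's effort $S-y(L)$ is at least $x_0^*S$. Hence $y(L)\le y^*S$. ∎

**Nested windows.** We maintain an interval $[\ell,u]\subseteq[L,U]$ and disjoint sets $P,R\subseteq E$ such that:

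- **(I1)** $b_e\ge u$ for $e\in P$; $\ \ell\le a_e\le b_e\le u$ for $e\in R$; and $a_e\le\ell$ for all other $e\in E$.
- **(I2)** $w(P\cup R)\ge y(\ell)$ and $w(P)\le y(u)$.

Start with $[L,U]$ and
$$P=\{e:a_e>L,\ b_e\ge U\},\qquad R=\{e:a_e>L,\ b_e<U\}.$$
Lemma 7 gives (I2).

In a round, list $R$ as $e_1,\dots,e_r$ by non-decreasing $a_e$. Put $\tau_0=\ell$, $\tau_t=a_{e_t}$, $\tau_{r+1}=u$ and $A_t=P\cup\{e_{t+1},\dots,e_r\}$. At every $\tau\in[\tau_t,\tau_{t+1}]$, the steps in $A_t$ may be on and all others may be off. By (I2), there is a least $t$ with $w(A_t)\le y(\tau_{t+1})$.

*Case 1: $w(A_t)\ge y(\tau_t)$.* Then $y(\tau)=w(A_t)$ for some $\tau\in[\tau_t,\tau_{t+1}]$, and $(x(\tau),A_t)$ is a solution.

Otherwise $t\ge1$, by (I2). Put $j=e_t$ and $A=A_t$. By the minimality of $t$,
$$w(A)<y(a_j)<w(A)+d_j.\tag{3}$$
Split $A$ into $R'=\{e\in A:b_e<b_j\}$ and $P'=A\setminus R'$. Note that $R'\subseteq R\setminus\{j\}$.

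*Case 2: $w(P')+d_j\le y(b_j)$.* Start a new round with $[a_j,b_j]$, $P'\cup\{j\}$ and $R'$. Steps in $R'$ have $a_e\ge a_j$, and steps outside $A\cup\{j\}$ have $a_e\le a_j$. So (I1) holds. Invariant (I2) follows from (3) and the case assumption. Since $R$ shrinks, this case occurs at most $|E|$ times.

*Case 3:* neither case applies, so that
$$y(b_j)-d_j<w(P')\le w(A)<y(a_j).\tag{4}$$
With a dummy leader, $y(\tau)=\tau$ and $b_j=a_j+d_j$, so (4) is impossible. Thus, for $\mu<0$, we end in Case 1 with no randomness. For $\mu>0$, we let $j$ randomize.

**One random step.** For $z\in[0,d_j]$, let $Z_z\in\{0,d_j\}$ have mean $z$. For $w\in[y(b_j)-d_j,\,y(a_j)]$, call $(x,z,w)$ *balanced* if $x$ answers $w+Z_z$ and $\mathbb E\,g_j(X_x+w)=0$. Its *total* is $X_x+Z_z+w$. The two triples
$$\big(x(a_j),\,0,\,y(a_j)\big)\quad\text{and}\quad\big(x(b_j),\,d_j,\,y(b_j)-d_j\big)\tag{5}$$
are balanced, with totals $S_{a_j}$ and $S_{b_j}$.

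**Lemma 8 (Balancing).** *If $P'\subseteq B\subseteq A$, there is a balanced triple with $w=w(B)$.*

*Proof.* Consider a finite game between the leader and $j$. The leader has her true utility against $w+Z$. Step $j$ chooses $Z\in\{0,d_j\}$, and receives $g_j(X+w)$ if on and $0$ if off, where $X$ is the leader's effort. Take a Nash equilibrium. By Lemma 1, it has the form $(X_x,Z_z)$, where $x$ answers $w+Z_z$.

Suppose $\mathbb E\,g_j(X_x+w)<0$. Then $z=0$, so $(x,w)$ is on the staircase. Since $w<y(a_j)$, we have $x\le x(a_j)$. Hence $\mathbb E\,g_j(X_x+w)>\mathbb E\,g_j(S_{a_j})=0$, a contradiction.

Suppose $\mathbb E\,g_j(X_x+w)>0$. Then $(x,w+d_j)$ is on the staircase. Since $w+d_j>y(b_j)$, we have $x\ge x(b_j)$. Hence $\mathbb E\,g_j(X_x+w)<\mathbb E\,g_j(S_{b_j}-d_j)=0$, again a contradiction. ∎

The next lemma is the key. When a follower withdraws effort, the leader and $j$ each replace most of it. Together they replace so much that no follower is encouraged to add effort.

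**Lemma 9 (Overcompensation).** *Let $(x,z,w)$ and $(x',z',w')$ be balanced, with $w'<w$. Then the on-gain and the off-gain of every $e\in E$ are no larger at the second total than at the first.*

*Proof.* Every expected gain involved is monotone in each of the variables $x,z,w$ on which it depends. Its difference quotients are averages of $g_e'$, so they obey the bounds of Lemma 6. Put $\delta=w-w'$.

Lowering $w$ by $\delta$ raises the expected gain of $j$ by at least $\lambda_j\delta$. This gain is zero in both triples, so $x'-x\ge\delta/\sqrt2$.

Since $x<x'$, some near step $k$ of the leader has $x<f_k'$ and $x'>f_k$. Hence
$$\mathbb E\,g_k(Z_z+w+f_k)\le0\le\mathbb E\,g_k(Z_{z'}+w'+f_k).$$
Lowering $w$ by $\delta$ lowers this gain by at least $\lambda_k\delta$, so $z'-z\ge\delta/\sqrt2$.

Thus either gain of $e\in E$ changes by at most $\sqrt2\,\lambda_e\delta-\lambda_e(x'-x)-\lambda_e(z'-z)\le0$. ∎

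Start with $B=A$ and compute a balanced triple for $w(B)$. If a step in $B$ has negative on-gain, delete it from $B$ and repeat. By (4), (5) and Lemma 9, the following hold throughout:

- A step in $P'$ has non-negative on-gain, since it does at $S_{b_j}$. So it is never deleted, and Lemma 8 continues to apply.
- A step outside $A\cup\{j\}$ has non-positive off-gain, since it does at $S_{a_j}$.
- A deleted step has negative off-gain, since it did when it was deleted, and $w(B)$ has decreased since.

After at most $|E|$ deletions we have a solution: the steps in $B$ are on, $j$ is on with probability $z/d_j$, and the rest are off.

**From a solution to an equilibrium.** First, every realized total is within $6h$ of $1$. In Case 1 this is clear. In Case 3, the unique zero of $g_j$ in the range of Lemma 6 lies between the extreme values of $X_x+w$, and also between those of $S_{a_j}$. So $X_x+w$ is within $2h$ of $a_j$, and the total is within $3h$ of $a_j$.

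Second, let $e$ precede $k$ on a follower's restricted menu. Suppose that $e$ is off with positive probability and $k$ is on with positive probability. Let $V$ be the total without these two steps. Since gains are decreasing, the conditions of a solution give
$$\mathbb E\,g_e(V+d_k)\le0\le\mathbb E\,g_k(V),$$
contradicting Lemma 2. So the steps that are surely on form an initial segment of each menu, and a random step comes directly after its segment. The solution is therefore a strategy profile in which at most two players randomize.

The conditions of Lemma 1 hold for near steps by the definition of a solution. For a step that is not near and is adjacent to a player's effort, they hold by Lemma 4(3). So the profile is a Nash equilibrium of the unrestricted game.

**Running time.** Each finite $\theta_e$ is a root of a rational quadratic. Each finite $a_e$ or $b_e$ solves either a rational quadratic or a linear equation over some $\mathbb Q(\theta_k)$, according to the piece of the staircase on which it lies. So all comparisons are between algebraic numbers of degree at most two and polynomial size.

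There are at most $|E|+1$ rounds and $|E|+1$ two-player games. Each game has rational payoffs and is solved by trying the supports allowed by Lemma 1. In Case 1, once the followers' efforts are known, the equilibrium conditions are rational linear inequalities in the leader's probability. So the output can be taken rational in all cases. ∎

## 4 (In)Existence of a Pure Nash Equilibrium

This section concerns basic games. We show:

**Theorem 10.** *Fix rational skills $s_1\le\dots\le s_n$ and put $\Gamma=\sum_{i\ge2}(2s_1-s_i)^+$. Consider basic games with $f_1=0$ and $f_Q\ge1/s_1$.*

1. *If $\Gamma>s_1$, every menu of sufficiently small mesh has a pure Nash equilibrium.*
2. *If $\Gamma<s_1$, there are menus of arbitrarily small mesh with no pure Nash equilibrium.*

*Proof.* For all these menus, $S^*$ solves $\sum_i(1-s_iS)^+=1$. Evaluating the left side at $S=1/(2s_1)$ shows that $\mu$ has the sign of $s_1-\Gamma$. Since $\mu$ does not depend on the menu, Part 1 follows from Theorem 5.

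For Part 2, take $S^*=1$. Then $x_i^*=(1-s_i)^+$, $x_2^*>0$ and $s_1<1/2<s_2$. Put $\varrho_i(S)=S-s_iS^2$. Choose $\gamma>0$ such that $\varrho_i'\le-\gamma$ near $1$ for all $i\ge2$, and fix an integer $k>1+1/\gamma$.

Take a menu of small mesh $h$ containing all $x_i^*$. Replace $x_1^*$ by the two efforts $x_1^*\pm k\varepsilon$, and replace $x_2^*$ by $x_2^*\pm\varepsilon$, where $\varepsilon$ is sufficiently small.

Suppose there is a pure Nash equilibrium with total $S$. For small $h$, we have $S>0$. If $|S-1|>h$, then Lemma 4 makes the efforts sum to strictly less, or strictly more, than $S$. So $|S-1|\le h$.

If step $e$ ends at the effort $x_i$, then $S-f_e'\ge s_iS(S-d_e)$. This gives $s_iS\le1$ and then $\varrho_i(S)\ge f_e$. If $e$ starts at $x_i$, then $\varrho_i(S)\le f_e+s_iSd_e$. This gives $\varrho_i(S)\le f_e'$, because $\varrho_i(S)<0$ when $s_iS>1$. Hence, for every effort $f$ on the menu,
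$$\varrho_i(S)<f\Rightarrow x_i\le f,\qquad\varrho_i(S)>f\Rightarrow x_i\ge f.\tag{6}$$
In particular, $y=\sum_{i\ge2}x_i$ is close to $s_1=\sum_{i\ge2}x_i^*$ when $h$ is small.

The step across $x_1^*$ gives player 1 the gain $y/((y+x_1^*)^2-k^2\varepsilon^2)-s_1$. This is $O(\varepsilon^2)$ at $y=s_1$, and its derivative near $s_1$ is close to $\mu>0$. There are two cases.

- If $x_1\ge x_1^*+k\varepsilon$, the gain is non-negative. So $y>s_1-\varepsilon$ and $S>1+(k-1)\varepsilon$. Then $\varrho_i(S)<1-s_i-\varepsilon$ for all $i\ge2$, and (6) gives $y\le s_1-\varepsilon$.
- If $x_1\le x_1^*-k\varepsilon$, the gain is non-positive. So $y<s_1+\varepsilon$ and $S<1-(k-1)\varepsilon$. Then $\varrho_i(S)>1-s_i+\varepsilon$ for all $i\ge2$, and (6) gives $y\ge s_1+\varepsilon$.

Both cases are contradictory. ∎

We continue with the conjecture from [10]:

**Theorem 11.** *Deciding whether a basic game has a pure Nash equilibrium is $\mathcal{NP}$-complete, even for games with $\mu\ge1000h$.*

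*Proof.* Membership is clear. We reduce from Subset Sum: given positive integers $a_1,\dots,a_m$, with $m\ge2$ and sum $A$, and an integer $t$ with $1\le t\le A$, decide whether some subset sums to $t$. Put
$$p_k=\sum_{i\le k}a_i,\qquad y_0=t+\sum_{i=1}^mp_{i-1},\qquad\Delta=2mA^2,\qquad W=10^4\Delta^2,\qquad x=W-y_0.$$
Note that $y_0\le\Delta$. The menu consists of

- the efforts $p_0=0,p_1,\dots,p_m$;
- the efforts $\Delta^2,2\Delta^2,\dots,9999\Delta^2$; and
- the efforts $x-\Delta$, $x$ and $x+\Delta$.

There is a leader with skill $s_0=y_0/W^2$. There are $m$ followers, with $1/s_i=W+p_{i-1}+\frac12$.

Let $y$ be the followers' total. The leader's gain on a step $(f,f')$ with $f>0$ has the sign of $W^2y/y_0-(y+f)(y+f')$. Hence:

- If $y=y_0$, her unique best response is $x$, since $W(W-\Delta)<W^2<W(W+\Delta)$.
- If $y_0+1\le y\le2W$, it is $x+\Delta$. Indeed, for the last step the expression is concave in $y$ and positive at both ends of this range.
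- If $y\le y_0-1$, it is at most $x-\Delta$, since $(W-2\Delta)^2>W^2(1-1/y_0)$.

We claim that $y=y_0$ in every pure Nash equilibrium.

Suppose $y>y_0$. Some follower has positive effort and non-negative utility, so $S\le W+A$. Then $y\le2W$, so the leader plays $x+\Delta$. This gives $S>W+\Delta$, a contradiction.

Suppose $y<y_0$. Then $S<W-\Delta$. Since $\sum_ip_i\ge y_0$, some follower $i$ plays $p_k<p_i$; choose one who plays $0$ if possible. If the other players spend nothing, then she plays $0$ and profits by taking the whole prize at $p_1$. Otherwise, the bracket in (1) for her next step is at most $S+A+A^2<W<1/s_i$, and she again profits. The claim follows.

So let $y=y_0$ and let the leader play $x$. Then $S=W$, and each follower plays some $p_k$. For a step between two of the $p_k$, the fraction inside the bracket in (1) lies in $[0,\frac12)$. Thus follower $i$ at $p_k$ does not want to step down if and only if $k\le i$. She does not want to step up if and only if $k\ge i-1$. (The step from $p_m$ to $\Delta^2$ is unprofitable by (1).)

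Hence she is best-responding exactly when she plays $p_{i-1}$ or $p_{i-1}+a_i$. Such choices have total $y_0$ if and only if the selected $a_i$ sum to $t$.

It remains to bound the lead. The mesh is $h=\Delta^2$. The shares in Lemma 3 sum to more than $1$ at $S=W/4$ and to less than $1$ at $S=W+\Delta$. Between these values the leader's share is at least $3/4$. So $\mu\ge S^*/2\ge W/8>1000h$. ∎

Proportional allocation is player-invariant. So Theorem 11 also gives the $\mathcal{NP}$-hardness conjectured in [10] for player-invariant payments. For basic games, hardness requires both many efforts and large numbers:

**Proposition 12.** *For basic games, existence of a pure Nash equilibrium is decidable in pseudo-polynomial time, and also in time $Q^{O(Q)}$ times a polynomial in the input length.*

*Proof.* Scale efforts to integers and check the total $0$ directly. At a total $S>0$, call $f$ *admissible* for player $i$ if $f\le S$ and $f$ is her best response to $S-f$.

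By Lemma 1, admissibility depends on the signs of $O(nQ)$ polynomials in $S$ of degree at most two. So the possible totals split into $O(nQ)$ intervals on which all admissible sets are constant. By Lemma 2, each set is empty, a single effort, or two consecutive efforts.

Fix an interval with no empty set. Let $S_0$ be the sum of the lowest admissible efforts, and let $n_q$ players have the set $\{f_q,f_{q+1}\}$. We need integers $0\le k_q\le n_q$ such that $S_0+\sum_qk_q(f_{q+1}-f_q)$ lies in the interval. Dynamic programming decides this in pseudo-polynomial time. Alternatively, integer programs with $Q$ variables are solvable in time $Q^{O(Q)}$ times a polynomial [7]. ∎

## 5 At the Threshold

When $\mu$ is of the order of $h$, the leader and her rival can compensate almost exactly for a withdrawal of effort. The remaining effect can then have different signs for different players. We use this to show:

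**Theorem 13.** *For every $m$, there is a contest game with linear costs, player-specific menus of at most two efforts, and $h/9\le\mu\le h/7$, in which at least $m$ players randomize in every Nash equilibrium. The ratio $h/S^*$ can be made arbitrarily small.*

*Proof.* We choose parameters $T$, $\xi$, $N$ and $\varepsilon$, in this order. Here $T$ and $N$ are large, $\xi$ is close to $1/8$, and $\varepsilon$ is small. The players are:

- a *leader*, with menu $\{x,x+1\}$, where $x=T/2+\xi$;
- a *rival*, with menu $\{0,1\}$;
- $m+N$ *small* players, with menus $\{f_k,f_k+\varepsilon d_k\}$, where $\sum_kf_k\le1$; and
- a player with the single effort $T-x-\sum_kf_k$.

So the lowest efforts sum to $T$, and $h=1$. Let $z_k$ be the probability that small player $k$ takes her step, and put $W=\sum_kz_kd_k$.

**The leader and the rival.** Let $Z,Z'$ be independent Bernoulli variables with mean $3/4$. Put
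$$\psi(t)=\frac{t-x}{t(t+1)},\qquad\chi(t)=\frac1{t+1}.$$
Give the leader the skill $\mathbb E\,\psi(T+Z)$ and the rival the skill $\mathbb E\,\chi(T+Z)$. The function $\chi$ is decreasing, while
$$\psi(T+1)-\psi(T)=\frac{2\xi}{T(T+1)(T+2)}>0.$$
So, for small $\varepsilon$ and any strategies of the small players, these two play a game of Matching Pennies type. In its unique equilibrium, the leader and the rival take their steps with probabilities $\frac34-\alpha\varepsilon W+O(\varepsilon^2)$ and $\frac34-\beta\varepsilon W+O(\varepsilon^2)$, respectively, where
$$\alpha=\frac{\mathbb E\,\chi'(T+Z)}{\chi(T+1)-\chi(T)},\qquad\beta=\frac{\mathbb E\,\psi'(T+Z)}{\psi(T+1)-\psi(T)}.$$
All error terms in $\varepsilon$ are uniform over the strategies of the small players.

We have $\psi'(T+Z)=(2\xi+\frac12-Z)T^{-3}+O(T^{-4})$. Hence $\lambda:=\alpha+\beta$ tends to $2-1/(8\xi)$ as $T\to\infty$, uniformly for $\xi\in[\frac1{16},\frac14]$.

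For $r=1,2$, put
$$D_r=\mathbb E\big[(T+Z)^{-r}-(T+Z+1)^{-r}\big]>0,\qquad\rho_r=\frac{r\,\mathbb E\,(T+Z+Z')^{-r-1}}{D_r}.$$
A first-order expansion in $\varepsilon$ gives, for the total $S$,
$$\mathbb E\,S^{-r}=\mathbb E\,(T+Z+Z')^{-r}+\varepsilon W\,D_r(\lambda-\rho_r)+O(\varepsilon^2).\tag{7}$$
Expanding in $1/T$ gives $\rho_r=1-\frac{r+1}{4T}+O(T^{-2})$. So $\rho_1>\rho_2$ for large $T$. Neither number depends on $\xi$. By continuity, we can choose $\xi=\frac18+o(1)$ so that $\lambda-\rho_1$ is positive and as small as we wish.

**The small players.** For $f\in[0,1]$, put
$$u_f(t)=\frac1t-\frac f{t^2},\qquad\omega(f)=-\mathbb E\,u_f'(T+Z+Z')>0,$$
$$\kappa(f)=\frac{D_1(\lambda-\rho_1)-fD_2(\lambda-\rho_2)}{\omega(f)}.$$
Let $\kappa=\kappa(0)>0$. If $\lambda-\rho_1$ is small enough, then $\kappa(1/m)<-\kappa$. So we can choose $f_1,\dots,f_m\in[0,1/m]$ such that the numbers $\kappa_k=\kappa(f_k)$ satisfy
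$$\kappa_1=-\kappa/2,\qquad\kappa_k=(-1)^k\kappa\quad(2\le k\le m).$$
The other $N$ small players have $f_k=0$ and $\kappa_k=\kappa$.

The gain of small player $k$ is evaluated at the total without her own step. By (7), its expectation is
$$\varepsilon\,\omega(f_k)\,(\kappa_kW+z_kd_k)+O(\varepsilon^2)$$
plus a term that does not depend on the strategies. We control that term through her skill.

Put $v_k=(z_k-\frac12)d_k$ and $V=\sum_kv_k$. For any constants $\theta_k$, we can therefore choose positive skills so that her expected gain, divided by $\varepsilon\omega(f_k)$, is
$$\kappa_kV+v_k-\theta_k+O(\varepsilon).\tag{8}$$
For $k\le m$, take $d_k=2\cdot10^{-k}$ and $\theta_k=0$. For the other $N$ players, take $d_k=2/(\kappa N)$, and let their $\theta_k$ be the midpoints of $N$ equal subintervals of $[-1,1]$.

**The limit.** Consider any limit point of equilibria as $\varepsilon\to0$. In it, expression (8) without the error term is non-negative if $z_k>0$ and non-positive if $z_k<1$. We prove that $0<z_k<1$ for all $k\le m$. Put $\Sigma=v_1+\dots+v_m$ and $\eta=10^{-m}/3$.

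Suppose that $k\le m$ is the first player who does not randomize. Then $v_l=-\kappa_lV$ for $l<k$. These values sum to $\kappa_kV/2$ if $k\ge2$, and to $0$ if $k=1$.

If $z_k=1$, then $v_k=10^{-k}$ and $\kappa_kV\ge-10^{-k}$. So $v_1+\dots+v_k\ge10^{-k}/2$. Players $k+1,\dots,m$ contribute at most $10^{-k}/9$ in absolute value. The case $z_k=0$ is symmetric. Thus
$$z_k=1\Rightarrow\Sigma>\eta,\qquad z_k=0\Rightarrow\Sigma<-\eta.\tag{9}$$

Each of the other $N$ small players, $l$, takes her step if $\theta_l<\kappa V-d_l/2$, and does not if $\theta_l>\kappa V+d_l/2$. Let $\bar V$ be the point of $[-1/\kappa,1/\kappa]$ closest to $V$. As $N\to\infty$, the sum of their $v_l$ tends to $\bar V$, uniformly in $V$. So, for large $N$,
$$|\Sigma-(V-\bar V)|<\eta.\tag{10}$$
There are three cases.

- If $|\kappa V|\le1$, then (10) gives $|\Sigma|<\eta$, contradicting (9).
- If $\kappa V>1$, then player 1 has negative gain, so $z_1=0$ and $\Sigma<-\eta$. Since $V>\bar V$, this contradicts (10).
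- If $\kappa V<-1$, then $z_1=1$ and $\Sigma>\eta$. Since $V<\bar V$, this contradicts (10).

So players $1,\dots,m$ randomize in every limit point. By compactness, they randomize in every equilibrium when $\varepsilon$ is small. For the same reason, the property survives a small perturbation making all data rational.

**The lead.** In the relaxation, an interior best response $v$ to $y$ at skill $s$ solves $(v+y)^2/y=1/s$.

For the leader, the left side is $4v+(y-v)^2/y=4v+O(1/T)$, and $1/s=4x+2+O(1/T)$. So she plays $x+\frac12+o(1)$.

For the rival, the left side is then $T+\frac12+2v+o(1)$, and $1/s=T+\frac74+o(1)$. So she plays $\frac58+o(1)$.

Hence $S^*=T+\frac98+o(1)$ and $\mu=2\xi-\frac18+o(1)=\frac18+o(1)$. ∎

## 6 Open Problems and Directions for Further Research

Our results do not give an algorithm inside the window $|\mu|<1000h$.

> **Open Problem 14.** Determine the complexity of computing a Nash equilibrium to exponential accuracy for convex costs and arbitrary menus when $|\mu|<1000h$. By Theorem 13, it is not enough to search among profiles with a bounded number of randomizing players.

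Three further questions remain.

1. Does Theorem 13 hold for basic games? Our construction uses player-specific menus.
2. What are the smallest constants that can replace $1000$ on the two sides of the threshold?
3. Which skill vectors with $\Gamma=s_1$ have a pure Nash equilibrium on all sufficiently fine menus?
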